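# Occam's Razor Costs as Much as Your Design Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

The evidence lower bound (ELBO) and the evidence select different hyperparameters, and the discrepancy depends on the variational family. We determine the best that any family of a given size can do in Bayesian linear regression. At high signal-to-noise ratio (SNR), the evidence penalizes a design with $R$ features and rank $r$ for $r$ dimensions. We prove that, for a generic such design, the best family with $P$ parameters beyond its mean is penalized for exactly $\max\{r,\,R-\lfloor (P-1)/r\rfloor\}$ dimensions. The lower bound covers structured Gaussians, mixtures, normalizing flows and importance weighting, provided the sampler does not read the design. Recovering the evidence's SNR at low noise therefore takes $r(R-r)+1$ parameters. With $N$ observations and at most $r(R-N)$ parameters, the learned SNR stays bounded however clean the data are. We also find the likelihood temperature that removes the bias. Finally, at fixed noise and large $R$, we determine the best ELBO attainable with a given number of bits, and show that Shannon's distortion-rate function of the features caps the learned SNR.

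## 1 INTRODUCTION

The evidence charges a model only for the directions in weight space that the data constrain (MacKay, 1992). This is why it can select hyperparameters for models with far more weights than observations. Variational inference (VI) replaces the evidence by the ELBO, which also charges for directions that the approximate posterior constrains needlessly.

This extra charge biases hyperparameter learning (Turner and Sahani, 2011; Ober, 2024) and can cause severe underfitting (Coker et al., 2022; Harvey et al., 2026a). For Bayesian linear regression, Harvey et al. (2026b) proved that one variational EM sweep with a diagonal or low-rank plus diagonal covariance yields a lower SNR than the same sweep with a full covariance. In their experiments, with $N=20$ and $R=1024$, the bias disappears only as the rank approaches $R$. They leave banded and sparse structures open, and suggest importance weighting and tempering as remedies.

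Behind these findings is a question that no study of one family can settle. Is there some cheap family, perhaps not yet invented, whose ELBO selects the right hyperparameters?

We answer this question by optimizing over families. We first show that one number, the *Occam dimension*, controls the learned SNR at low noise (Sec. 3). Our main result is the exact minimum of this number over families with $P$ real parameters (Sec. 4). We then solve the corresponding problem at fixed noise, with size measured in bits (Sec. 5). In both settings, a family recovers Occam's razor only to the extent that it can encode the design. All results concern global optima.

## 2 BACKGROUND

**Model.** Let $\Phi\in\mathbb R^{N\times R}$ be a design of rank $r\ge1$ and let $y\neq0$. The prior is $p(w)=\mathcal N(0,I_R)$ and the likelihood is $p(y|w)=\mathcal N(\sigma_f\Phi w,\sigma_n^2I_N)$.

**Approximate Posterior.** A *family* $\mathcal F$ is a set of densities on $\mathbb R^R$ that is closed under translation and has a member with $\mathrm{KL}(q\|p)<\infty$. The mean is therefore free, and we never count it as a parameter.

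**Tame Families.** Counting parameters requires some regularity, since a space-filling curve packs many numbers into one. Fix an o-minimal structure on the real field that contains $\exp$ (Wilkie, 1996; van den Dries, 1998). Every map built from finitely many arithmetic operations, comparisons, roots, exponentials and logarithms is *definable* in it.

We call $\mathcal F$ *tame with $P$ parameters* if its members are the laws of
$$w=m+T(\theta,z),\qquad z\sim\nu,\quad m\in\mathbb R^R,\quad\theta\in\Theta\subseteq\mathbb R^P,$$
where $\Theta$ and $T$ are definable and $\nu$ is any probability law on a Euclidean space. This includes the usual structured Gaussians (Challis and Barber, 2013), their finite mixtures, and flows (Rezende and Mohamed, 2015) built from ReLU, tanh or softplus networks of any size. A *tame Gaussian* family is a Gaussian family whose covariance is a definable function of $\theta$.

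**Design.** In Secs. 4 and 5 the family is fixed first, and the columns of $\Phi$ are then drawn i.i.d. from a law $\mu$. The fitted parameters may depend on $\Phi$ and $y$ in any way.

We say $\mu$ has *dimension at least $d$* if it gives no mass to Borel sets of Hausdorff dimension below $d$. A design is *generic of rank $r\le R$* if $\mu$ has a density on an $r$-dimensional subspace. In that case we may take $d=r$, and almost surely any $r$ columns are independent. One example is random Fourier features for $N$ observations at $r$ distinct, affinely independent inputs.

**Evidence Lower Bound.** We allow $M\geq1$ importance samples (Burda et al., 2016) and a likelihood temperature $A>0$:
$$J(q,\sigma)=\mathbb E_{w_1,\dots,w_M\sim q}\log\frac1M\sum_{i=1}^M\frac{p(y|w_i)^{1/A}\,p(w_i)}{q(w_i)}.$$
The ordinary ELBO has $M=A=1$. Following Harvey et al. (2026b), we set
$$\rho=\frac{\sigma_f^2}{A\sigma_n^2},\qquad \mathrm{SNR}=\frac{\rho\,\|\Phi\|_F^2}{N}.$$

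**Complexity Penalty.** Maximizing $J$ over $q$ and $\sigma$ amounts to minimizing over $\rho\ge0$ the function (App. A)
$$L(\rho)=\tfrac NA\log Q(\rho)+C(\rho),\qquad Q(\rho)=y^\top(I+\rho\Phi\Phi^\top)^{-1}y.\tag{1}$$
The family enters only through the penalty
$$C(\rho)=-2\sup_{q\in\mathcal F}\mathbb E\log\frac1M\sum_{i=1}^M\frac{e^{-\rho\|\Phi w_i\|^2/2}p(w_i)}{q(w_i)}\ \ge\ C^*(\rho)=\log\det(I+\rho\Phi\Phi^\top).\tag{2}$$
The evidence corresponds to $A=1$ and the penalty $C^*$.

For $M=1$, taking the infimum over centered members $q$ with covariance $S$,
$$C(\rho)=\inf_q\{\rho\operatorname{tr}(\Phi S\Phi^\top)+2\,\mathrm{KL}(q\|p)\}.\tag{3}$$
Here $2\,\mathrm{KL}(q\|p)\ge h(S):=\operatorname{tr}S-R-\log\det S$, with equality for Gaussians.

Hats denote any minimizer of (1), and statements about them presuppose that one exists. We write $\mathrm{SNR}^*$ for the value selected by the evidence.

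## 3 ANALYZING THE SNR WITH THE OCCAM DIMENSION

The exact penalty grows like $r\log\rho$. We define the *Occam dimension* of a family as
$$u=\liminf_{\rho\to\infty}\frac{C(\rho)}{\log\rho}\in[r,\infty].$$
We call the family *regular* if $C$ is eventually differentiable and $\rho C'(\rho)\to u$.

When $r<N$, the *low-noise limit* means $y=\Phi w_0+te$ with $t\downarrow0$, for fixed $\Phi w_0\ne0$ and $e\notin\operatorname{range}\Phi$.

**Theorem 1 (The Occam dimension controls the learned SNR).**

(a) *If $u>N/A$, then $\widehat{\mathrm{SNR}}$ is bounded by a constant that does not depend on $y$.*

(b) *If $r<N$, then in the low-noise limit $\mathrm{SNR}^*\to\infty$ and*
$$\liminf_{t\downarrow0}\frac{\widehat{\mathrm{SNR}}}{\mathrm{SNR}^*}\le\frac{(N/(Au)-1)_+}{N/r-1}.\tag{4}$$

(c) *For a regular family, the ratio converges to the right side of (4). Every tame Gaussian family is regular when $M=1$.*

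*Proof Sketch.* Rescale $\rho$ to a variable $x$ proportional to $\rho t^2$. The objective then behaves like $\frac NA\log(1+1/x)+u\log x$, which is smallest at $x=(N/(Au)-1)_+$. The full proof is in App. B.1.

## 4 PAYING IN PARAMETERS

### 4.1 A Lower Bound for Every Tame Family

**Theorem 2 (Removing one dimension from the penalty costs $d$ parameters).** *Let $\mathcal F$ be tame with $P\ge1$ parameters, and let $\mu$ have dimension at least $d>0$. Almost surely, for every $M$,*
$$u\ \ge\ \max\Big\{r,\ R-\Big\lfloor\frac{P-1}{d}\Big\rfloor\Big\}.$$

*Proof Sketch.* To save $j$ dimensions, $q$ must collapse toward a $j$-dimensional subspace of $\operatorname{Null}(\Phi)$. The subspaces toward which a tame set of covariances can collapse form a set of dimension at most $P-1$. Lying in $\operatorname{Null}(\Phi)$ imposes $dj$ conditions, so $dj\le P-1$.

The covariance of a flow need not be definable. We replace it by the scatter matrix of the sampler's outputs at finitely many fixed noise values, chosen to work for all $\theta$ at once. The full proof is in App. B.2.

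### 4.2 A Family That Attains It

We use two consequences of (3) for Gaussian families with $M=1$. Eigenvalues $\lambda_i$ are in decreasing order.

**(U)** Suppose $\Phi V=0$, $V$ has rank $j$, and the family contains $\rho^{-1}I+VV^\top$ for all large $\rho$. Substituting this covariance in (3) gives $u\le R-j$.

**(L)** Suppose $\lambda_{k+1}(S)\le c\operatorname{tr}(\Phi S\Phi^\top)$ throughout the family. Then $C(\rho)\ge\inf_{x>0}\{\rho x-(R-k)(1+\log cx)\}$, so $u\ge R-k$.

**Theorem 3 (The bound is attained for every $P$).** *For generic designs of rank $r$ and every $P\geq1$, some tame Gaussian family with at most $P$ parameters almost surely has*
$$u=u_P:=\max\Big\{r,\ R-\Big\lfloor\frac{P-1}{r}\Big\rfloor\Big\}.$$

*Proof.* Let $j=R-u_P$. Take the covariances $\epsilon I+VV^\top$ with $\epsilon>0$ and $V=[B;\,I_j;\,0]$, where $B\in\mathbb R^{r\times j}$. This uses $rj+1\le P$ parameters. The first $r$ columns of $\Phi$ span its range, so some $B$ gives $\Phi V=0$. Now apply (U) and Thm. 2. Increasing $M$ can only lower $C$, so the conclusion holds for every $M$. ∎

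### 4.3 Consequent Limits on the SNR

**Corollary 4 (The best SNR that $P$ parameters can deliver).** *Take $A=1$ and a generic design of rank $r$. For each tame family with $P$ parameters, the following hold almost surely for every $M$.*

(a) *If $P\le r(R-N)$, then $\widehat{\mathrm{SNR}}$ is bounded uniformly in $y$.*

(b) *If $r<N$, then in the low-noise limit*
$$\liminf_{t\downarrow0}\frac{\widehat{\mathrm{SNR}}}{\mathrm{SNR}^*}\le\frac{r\,(N-u_P)_+}{u_P\,(N-r)}.$$

*The family of Thm. 3 with $M=1$ attains the bound in (b) as a limit. In particular, some tame family achieves $\widehat{\mathrm{SNR}}/\mathrm{SNR}^*\to1$ if and only if $P\ge r(R-r)+1$.*

*Proof.* Combine Thms. 1–3. We have $u_P>N$ exactly when $P\le r(R-N)$, and $u_P=r$ exactly when $P>r(R-r)$. ∎

**Implications.** The number $r(R-r)$ is the dimension of the set of possible row spaces of $\Phi$. A family thus needs enough parameters to store the row space, plus one for a scale.

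The transition is abrupt. For $R=1024$, $N=20$ and $r=10$, every tame family with 10,040 parameters has a bounded SNR, while 10,141 parameters suffice to match the evidence.

A bounded SNR means underfitting. For $M=1$ the training residual is $(I+\hat\rho\Phi\Phi^\top)^{-1}y$. Its norm then stays above a fixed fraction of $\|y\|$, even for noiseless data.

### 4.4 Common Covariance Structures

**Theorem 5 (Occam dimensions of low-rank plus diagonal and banded covariances).** *Take $M=1$ and a generic design of rank $r$. Almost surely:*

(a) *The covariances $D+VV^\top$, with $D\succeq0$ diagonal and $V\in\mathbb R^{R\times k}$, have $u=\max\{r,R-k\}$.*

(b) *The covariances with $S_{ij}=0$ for $|i-j|>k$ have $u=R$ if $k<r$, and $u=r$ if $k\ge r$.*

*Proof.* (a) No column of $\Phi$ vanishes. For $k<R$ this gives $\lambda_{k+1}(S)\le\max_iD_{ii}\le c\operatorname{tr}(\Phi S\Phi^\top)$. Apply (L), and apply (U) with $j=\min\{k,R-r\}$.

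(b) Let $k<r$. Each column of the Cholesky factor of $S$ has at most $r$ nonzero entries. Any $r$ columns of $\Phi$ are independent, so $\operatorname{tr}S\le c\operatorname{tr}(\Phi S\Phi^\top)$. Then (L) gives $u\geq R$, and (U) with $V=0$ gives equality.

Let $k\ge r$. Each window of $r+1$ consecutive coordinates supports a null vector of $\Phi$ whose last entry is nonzero. These $R-r$ vectors are independent. Use them as the columns of $V$ in (U). ∎

So a low-rank plus diagonal covariance needs rank $R-r$, even when $r=1$. A banded covariance needs only bandwidth $r$, which is within a constant factor of the optimal cost when $R\ge2r$.

## 5 PAYING IN BITS

Sec. 4 fixed $R$ and let the noise vanish. We now allow any noise level, fix $N$, and let $R\to\infty$, with $M=A=1$.

Let $\Phi=R^{-1/2}[\psi_1,\dots,\psi_R]$, where the $\psi_i$ are i.i.d. with finite second moment $K=\mathbb E\psi\psi^\top$. A sequence of families has *rate $b$* if its $R$-th family consists of the translates of at most $e^{(b+o(1))R}$ densities. Thus $b$ is the storage per weight, in nats. No tameness is assumed.

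### 5.1 The Best Attainable Penalty

Let $\mathcal K(b)$ be the set of matrices $\hat K=\mathbb E\hat\psi\hat\psi^\top$, where $\hat\psi=\mathbb E[\psi|U]$ and $U$ is finite-valued with mutual information $I(\psi;U)\le b$. Define
$$\Gamma_\rho(\hat K)=\log\det(I+\rho\hat K)+\rho\operatorname{tr}(K-\hat K),\qquad C_b(\rho)=\inf_{\hat K\in\mathcal K(b)}\Gamma_\rho(\hat K).$$

**Theorem 6 (A coding theorem for the ELBO).** *Every sequence of families of rate $b$ satisfies $C(\rho)\ge C_b(\rho)-o_{\mathbb P}(1)$ for each $\rho$. Some sequence of Gaussian families of rate $b$ satisfies $C(\rho)\to C_b(\rho)$ in probability for each $\rho$.*

*Proof Sketch.* A member with bounded KL divergence can shrink the variance appreciably in only boundedly many directions. The coordinates of these directions act as a codeword for the features. Conversely, we can quantize the features and use the exact posterior covariance of the quantized design. The full proof is in App. B.3.

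The function $\Gamma_\rho$ has the form of the penalty in the sparse Gaussian process bound of Titsias (2009), with quantization error in place of Nyström error.

### 5.2 Consequent Ceiling on the SNR

Let $\mathcal D(b)=\inf_{\hat K\in\mathcal K(b)}\operatorname{tr}(K-\hat K)$. This is Shannon's distortion-rate function of $\psi$ under squared error.

**Theorem 7 (The learned SNR cannot exceed the quantization SNR).** *Suppose the families have rate $b$ and contain the prior, and that $\mathcal D(b)>0$. Then*
$$\sup_{y\neq0}\widehat{\mathrm{SNR}}\le\frac{\operatorname{tr}K}{\mathcal D(b)}+o_{\mathbb P}(1).$$

*Proof.* See App. B.4.

For centered features and $o(R)$ bits, the ceiling is $1$: the ELBO attributes at least half of the model's variance to noise, whatever the data. For isotropic Gaussian features on an $r$-dimensional subspace, the ceiling is $e^{2b/r}$. Raising it by 6 dB costs $rR$ bits.

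## 6 DISCUSSION AND RELATED WORK

**Can tempering remove the bias?** It can, if the rank is known.

**Corollary 8 (The correct temperature is $r/u$).** *Let $r<N$. A regular family with $u<\infty$ has $\widehat{\mathrm{SNR}}/\mathrm{SNR}^*\to1$ in the low-noise limit if and only if $A=r/u$.*

*Now take $M=1$ and a tame Gaussian family that is closed under rescaling. If one temperature works for generic designs of both rank $r$ and rank $2r<N$, then $P>rR/2$.*

*Proof.* The first claim follows from Thm. 1(c). For the second, rescaling a fixed member by $\rho^{-1/2}$ shows that $u\le R$ at rank $2r$, so $1/A\le R/(2r)$. Hence $u\le R/2$ at rank $r$, and Thm. 2 applies. ∎

By Thm. 5, a rank-$k$ plus diagonal covariance needs $A=r/\max\{r,R-k\}$. This gives a low-noise formula for the dependence on rank that Harvey et al. (2026b) observed empirically. For $k=0$ the likelihood weight is $R/r$. The weight $R/N$ recommended by Harvey et al. (2026a) is the value of this expression at $r=N$.

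**Do other likelihoods or more data help?** They do not while the rank stays fixed.

**Corollary 9 (The lower bound holds beyond Gaussian likelihoods).** *In the setting of Thm. 2, let the log-likelihood be $n\ell(\Phi w)$ for a real-valued $\ell$. Suppose that, for some $c>0$ and $f_0\in\operatorname{range}\Phi$,*
$$\ell(f)\le\ell(f_0)-c\min\{\|f-f_0\|^2,1\}\quad\text{on }\operatorname{range}\Phi.$$
*Then, for every $M$, the optimized bound is at most*
$$n\ell(f_0)-\tfrac12\big(R-\lfloor(P-1)/d\rfloor-o(1)\big)\log n\qquad(n\to\infty).$$

The proof is in App. B.2. For smooth $\ell$, the log evidence is $n\ell(f_0)-\frac r2\log n+O(1)$. An example is $n$ copies of a logistic regression dataset in which both labels occur at each input.

**How can a method escape these bounds?** Computing $\theta$ from $\Phi$ by a Laplace approximation or an encoder does not help, because we optimize over all $\theta$. A method can escape by using $\Phi$ itself when it draws samples, as dual parameterizations (Opper and Archambeau, 2009) and sampling-based methods (Antorán et al., 2023) do.

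**What was known about the cost of a variational family?** The results we know of concern particular families. Bhatia et al. (2022) bound the error of diagonal plus low-rank precisions, and Lee and Deb (2026) analyze mean-field empirical Bayes. Singular learning theory studies the coefficient of $\log n$ in the variational free energy, which is the analogue of $u/2$, for mean-field families and specially built flows (Watanabe and Watanabe, 2006; Bhattacharya et al., 2020; Wei and Lau, 2023).

Counting parameters to decide whether a structured covariance can be exact goes back to Ledermann (1937). Such a count does not give the size of the ELBO gap or address non-Gaussian families. Our two notions of cost parallel analog and digital compression (Wu and Verdú, 2010).

## 7 CONCLUSION

In overparameterized linear regression, the ELBO recovers Occam's razor only when the variational family is large enough to encode the design. We found the exact exchange rate both in real parameters and in bits. Simple Gaussian families attain both rates, so mixtures and flows offer no saving.

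**Limitations.** (1) Sec. 4 is asymptotic in the SNR at fixed $R$ and $M$, and its constants are not explicit. Sec. 5 is asymptotic in $R$ at fixed $N$. (2) We prove that Thm. 2 is exact only for generic designs. Features of low-dimensional inputs can have $d<r$, and the bound is then weaker. (3) We assume an isotropic Gaussian prior and a predictor that is linear in the weights. (4) We report no experiments.

# Appendix

## A REDUCTION TO THE COMPLEXITY PENALTY

Let $m^*$ be the mean of the tempered posterior. Completing the square gives
$$\frac{\|y-\sigma_f\Phi w\|^2}{A\sigma_n^2}+\|w\|^2=\frac{Q(\rho)}{A\sigma_n^2}+\rho\|\Phi(w-m^*)\|^2+\|w-m^*\|^2.$$
Since $\mathcal F$ is closed under translation,
$$-2\sup_qJ=\frac NA\log(2\pi\sigma_n^2)+\frac{Q(\rho)}{A\sigma_n^2}+C(\rho).$$
At fixed $\rho$, the best noise variance is $Q(\rho)/N$, which yields (1). The inequality in (2) is Jensen's.

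For $M=1$, a mean $m$ adds $\rho\|\Phi m\|^2+\|m\|^2$ to the penalty, which yields (3). The bound $2\,\mathrm{KL}(q\|p)\ge h(S)$ holds because Gaussians maximize entropy at a given covariance.

## B PROOFS OF KEY RESULTS

We use four standard facts (van den Dries, 1998, Chs. 3–5 and 7).

- **(O1)** Definable maps do not increase dimension. For nonempty definable $X$, the set $\overline X\setminus X$ is definable and has smaller dimension than $X$.
- **(O2)** A definable set of dimension $n$ is a finite union of $C^1$ manifolds of dimension at most $n$.
- **(O3)** A definable function of one real variable is eventually $C^1$ and monotone.
- **(O4)** A definable family of sets has finite VC dimension. By the uniform law of large numbers (Vapnik and Chervonenkis, 1971), for any law $\nu$ and $\epsilon>0$, some finite set therefore meets every member of $\nu$-measure greater than $\epsilon$.

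### B.1 Proof of Thm. 1: The Occam Dimension Controls the SNR

Write $N_A=N/A$.

**Part (a).** We have $Q(\rho)\ge Q(0)/(1+\rho\|\Phi\|_F^2)$. Hence
$$L(\rho)-L(0)\ge C(\rho)-C(0)-N_A\log(1+\rho\|\Phi\|_F^2).$$
The right side does not involve $y$, and it is positive for large $\rho$ when $u>N_A$.

**Low-noise expansion.** Let $\kappa_1,\dots,\kappa_r$ be the positive eigenvalues of $\Phi\Phi^\top$, and let $c_i(t)$ be the coordinates of $y$ along the corresponding eigenvectors. Let $s>0$ be the squared distance from $e$ to $\operatorname{range}\Phi$. Then
$$Q_t(\rho)=t^2s+\sum_{i\le r}\frac{c_i(t)^2}{1+\rho\kappa_i}.$$
Put $a=\sum_ic_i(0)^2/\kappa_i>0$ and $x=\rho t^2s/a$. As $t\to0$ and $\rho\to\infty$ jointly,
$$Q_t(\rho)=\frac a\rho\,(x+1+o(1)),\qquad-\rho Q_t'(\rho)=\frac a\rho\,(1+o(1)).\tag{5}$$

**Part (c).** Along any sequence $t\to0$ with $\hat\rho\to\infty$, stationarity and (5) give
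$$\frac{N_A+o(1)}{1+\hat x}=\hat\rho\,C'(\hat\rho)\to u.\tag{6}$$

Suppose $u<N_A$. Then $L(t^{-2})\to-\infty$, while $L$ stays bounded below on bounded sets of $\rho$. So $\hat\rho\to\infty$, and (6) gives $\hat x\to N_A/u-1$.

Suppose $u\ge N_A$. Along sequences with $\hat\rho\to\infty$, (6) forces $\hat x\to0$. Along sequences with $\hat\rho$ bounded, $\hat x\to0$ trivially.

The evidence is the regular case with $A=1$ and $u=r$, so $x^*\to N/r-1>0$. In particular $\mathrm{SNR}^*\to\infty$. The SNR ratio equals $\hat x/x^*$, which proves the limit.

For a tame Gaussian family, (3) shows that $C$ is definable. By (O3), $\rho C'(\rho)$ has a limit in $[0,\infty]$. L'Hôpital's rule identifies this limit as $u$.

**Part (b).** Suppose $\hat x\ge x_0>0$ for all small $t$, so that $\hat\rho\to\infty$. Let $V(t)$ be the minimum of $L$ at noise level $t$, and fix $\gamma\in(0,1)$. Evaluate the objective for $\sqrt\gamma\,t$ at the minimizer for $t$. By (5),
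$$V(\sqrt\gamma\,t)-V(t)\le N_A\log\frac{1+\gamma x_0}{1+x_0}+o(1).\tag{7}$$

Now fix $0<v<\min\{u,N_A\}$. For small $t$ and all $\rho$, we have $Q_t(\rho)\ge c\max\{t^2,(1+\rho)^{-1}\}$ and $C(\rho)\ge v\log(1+\rho)-O(1)$. Hence
$$V(t)\ge(N_A-v)\log t^2-O(1).$$
Sum (7) along $t=\gamma^{i/2}$, compare with this bound, and divide by the number of terms. In the limit,
$$(N_A-v)\log\gamma\le N_A\log\frac{1+\gamma x_0}{1+x_0}.$$
Dividing by $1-\gamma$ and letting $\gamma\uparrow1$ gives $x_0\le N_A/v-1$. Letting $v\uparrow\min\{u,N_A\}$ shows that $\liminf\hat x\le(N_A/u-1)_+$. Dividing by $x^*$ proves (4). ∎

### B.2 Proof of Thm. 2 and Cor. 9: The Lower Bound for Tame Families

Let $k=\lfloor(P-1)/d\rfloor$. Since $u\geq r$ always holds, we may assume $k<R$. Note that $\Phi\neq0$ almost surely.

**Lemma B.1 (A tame set of covariances hides at most $k$ directions from the design).** *Let $\mathcal S$ be a definable set of positive definite matrices with $\dim\mathcal S\le P$. Almost surely there is $c<\infty$ such that*
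$$\lambda_{k+1}(S)\le c\operatorname{tr}(\Phi S\Phi^\top)\quad\text{for all }S\in\mathcal S.$$

*Proof.* *Step 1: there are few limiting subspaces.* Fix $k<j<R$. When $\lambda_{j+1}(S)<\lambda_j(S)$, let $\Pi_j(S)$ be the projection onto the top $j$ eigenvectors of $S$. Define
$$G_j=\Big\{\Big(\Pi_j(S),\tfrac{\lambda_{j+1}(S)}{\lambda_j(S)}\Big):S\in\mathcal S,\ \lambda_{j+1}(S)<\lambda_j(S)\Big\},\qquad\mathcal Z_j=\{\Pi:(\Pi,0)\in\overline{G_j}\}.$$
The last coordinate is positive on $G_j$, so $\mathcal Z_j\times\{0\}\subseteq\overline{G_j}\setminus G_j$. By (O1), $\dim\mathcal Z_j\le P-1<dj$.

*Step 2: almost surely no $\Pi\in\mathcal Z_j$ has $\Phi\Pi=0$.* We use a covering argument of the kind in Sauer et al. (1991).

After one of finitely many coordinate permutations, the range of $\Pi$ is the column span of $[B;I_j]$ for a unique $B$. Splitting $\Phi=[\Phi_1\ \Phi_2]$ accordingly, the condition $\Phi\Pi=0$ reads $\Phi_2=-\Phi_1B$. The possible $B$ form a definable set of dimension at most $P-1$. By (O2), this set is a countable union of compact pieces, each covered by $O(\epsilon^{-(P-1)})$ balls of radius $\epsilon$.

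Choose $d'<d$ with $d'j>P-1$. Since $\mu$ has dimension at least $d$, we have $\liminf_{\epsilon\to0}\log\mu(\mathrm{Ball}(x,\epsilon))/\log\epsilon\ge d$ for $\mu$-almost every $x$ (Falconer, 1997, Prop. 10.2). So the sets
$$E_n=\{x:\|x\|\le n,\ \mu(\mathrm{Ball}(x,\epsilon))\le n\epsilon^{d'}\text{ for all }\epsilon>0\}$$
increase to a set of full measure. Any ball of radius $\epsilon$ meets $E_n$ in mass at most $n(2\epsilon)^{d'}$.

Fix $n$ and one compact piece. Suppose all columns lie in $E_n$ and $\Phi_2=-\Phi_1B$ for some $B$ in the piece. Then, for some center $B'$ of the cover, each of the $j$ columns of $\Phi_2$ is within $O(\epsilon)$ of the matching column of $-\Phi_1B'$. Conditioning on $\Phi_1$ and summing over centers bounds the probability by $O(\epsilon^{d'j-(P-1)})$, which tends to zero. A countable union finishes this step.

*Step 3: compactness.* Suppose $\operatorname{tr}(\Phi S_n\Phi^\top)/\lambda_{k+1}(S_n)\to0$ for some $S_n\in\mathcal S$. Pass to a subsequence on which $\lambda_i(S_n)/\lambda_{k+1}(S_n)$ converges for every $i>k$. Let $j>k$ be the largest index with a positive limit.

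Since $\operatorname{tr}(\Phi S\Phi^\top)\ge\lambda_R(S)\|\Phi\|_F^2$, we have $j<R$. Thus $\lambda_{j+1}(S_n)/\lambda_j(S_n)\to0$, and
$$\|\Phi\Pi_j(S_n)\|_F^2\le\operatorname{tr}(\Phi S_n\Phi^\top)/\lambda_j(S_n)\to0.$$
A limit point of $\Pi_j(S_n)$ contradicts Step 2. ∎

**Lemma B.2 (Concentrating the predictions costs $R-k$ dimensions).** *Almost surely, for every $M$ and every rational $\eta\in(0,\frac12)$, there is $c<\infty$ with the following property. Let $\tilde q$ be a density with $\tilde q\le Mq$ for some $q\in\mathcal F$. Let $f\in\mathbb R^N$ and $\delta^2=\mathbb E_{\tilde q}\min\{\|\Phi w-f\|^2,1\}$. Then*
$$\mathrm{KL}(\tilde q\|p)\ge(1-2\eta)(R-k)\log(1/\delta)-c.$$

*Proof.* There are countably many pairs $(M,\eta)$, so fix one.

*Step 1: choose noise values before seeing $\Phi$.* Consider the sets
$$\{z:g_1(T(\theta,z))\le0<g_2(T(\theta,z))\},$$
where $\theta\in\Theta$ and $g_1,g_2$ are polynomials of degree at most two. They form a definable family. By (O4), some points $z_1,\dots,z_n$ meet every such set of $\nu$-measure greater than $\eta/M$.

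Let $q$ be the law of $m+T(\theta,z)$, and put $w_i=m+T(\theta,z_i)$. The shift $m$ can be absorbed into $g_1$ and $g_2$, and $\tilde q\le Mq$. Therefore:

> $(\star)$ Any set $\{g_1\le0<g_2\}\subseteq\mathbb R^R$ that contains no $w_i$ has $\tilde q$-mass at most $\eta$.

For nonempty $I\subseteq\{1,\dots,n\}$, let $i_0=\min I$ and
$$S_I(\theta)=\sum_{i\in I}(w_i-w_{i_0})(w_i-w_{i_0})^\top.$$
This matrix does not depend on $m$. Let $\mathcal S$ be the set of positive definite matrices of this form, over all $I$ and $\theta$. It is definable, has dimension at most $P$, and does not depend on $\Phi$. So Lemma B.1 applies to it.

*Step 2: trap $\tilde q$ in a thin ellipsoid.* We have $\delta>0$ because $\tilde q$ is a density. We may assume $\delta^2<\eta$, since the other case is absorbed into $c$. By Markov's inequality, the slab
$$W=\{w:\|\Phi w-f\|^2\le\delta^2/\eta\}$$
has $\tilde q(W)\ge1-\eta>\eta$.

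Let $I=\{i:w_i\in W\}$. For every hyperplane $H$, the set $W\setminus H$ has the form in $(\star)$ and has mass greater than $\eta$. It therefore contains some $w_i$. So the points $(w_i)_{i\in I}$ affinely span $\mathbb R^R$, and $S=S_I(\theta)$ belongs to $\mathcal S$.

These points lie in $W$, so $\operatorname{tr}(\Phi S\Phi^\top)\le4n\delta^2/\eta$. Lemma B.1 gives $\lambda_{k+1}(S)\le c_1\delta^2$, where $c_1$ does not depend on $q$, $\tilde q$ or $f$.

The ellipsoid
$$E=\{w:(w-w_{i_0})^\top S^{-1}(w-w_{i_0})\le1\}$$
contains every $w_i$ with $i\in I$, because $(w_i-w_{i_0})(w_i-w_{i_0})^\top\preceq S$. By $(\star)$, $\tilde q(W\setminus E)\le\eta$. Hence $\tilde q(E)\ge1-2\eta$.

*Step 3: compare with the prior.* The ellipsoid has $R-k$ orthogonal semi-axes of length at most $\sqrt{c_1}\,\delta$. So $p(E)\le(\sqrt{c_1}\,\delta)^{R-k}$. Data processing for the indicator of $E$ gives
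$$\mathrm{KL}(\tilde q\|p)\ge\tilde q(E)\log\frac1{p(E)}-\log2\ge(1-2\eta)\log\frac1{p(E)}-\log 2,$$
which proves the claim. ∎

*Proof of Thm. 2 and Cor. 9.* We first remove the importance weighting by a known resampling argument (Cremer et al., 2017; Domke and Sheldon, 2018).

Let $\pi>0$ be integrable, and draw $w_1,\dots,w_M$ from $q$. Set $\omega_i=\pi(w_i)/q(w_i)$ and let $\bar\omega$ be their average. Pick $\tilde w=w_i$ with probability $\omega_i/(M\bar\omega)$. Its density satisfies $\tilde q\le Mq$, and
$$\mathbb E\Big[\bar\omega\,\frac{\tilde q(\tilde w)}{\pi(\tilde w)}\Big]=\mathbb E\,\frac1M\sum_i\frac{\tilde q(w_i)}{q(w_i)}=1.$$
Jensen's inequality gives $\mathbb E\log\bar\omega\le\mathbb E_{\tilde q}\log(\pi/\tilde q)$.

Now suppose $\pi(w)\le p(w)\exp(-\frac\rho2\min\{\|\Phi w-f\|^2,1\})$, and let $v=(1-2\eta)(R-k)$. By Lemma B.2, uniformly over $q\in\mathcal F$,
$$-2\,\mathbb E\log\bar\omega\ge\inf_{\delta>0}\{\rho\delta^2-v\log\delta^2\}-O(1)=v\log\rho-O(1).$$

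For Thm. 2, take $\pi(w)=p(w)e^{-\rho\|\Phi w\|^2/2}$ and $f=0$. For Cor. 9, take $\pi(w)=p(w)e^{n\ell(\Phi w)-n\ell(f_0)}$, $f=f_0$ and $\rho=2cn$, with $c$ from the hypothesis on $\ell$. In both cases, let $\eta\downarrow0$. ∎

### B.3 Proof of Thm. 6: The Coding Theorem

We use two facts about types, that is, empirical distributions, on finite alphabets (Csiszár and Körner, 2011).

- **(T1)** Let $\psi_1,\dots,\psi_R$ be i.i.d. and let $U_1,\dots,U_R$ be fixed. Their joint type equals $\tau$ with probability at most $e^{-RI(\tau)}$, where $I(\tau)$ is the mutual information under $\tau$. There are polynomially many types.
- **(T2)** For any joint law of $(\psi,U)$, there is a list of $e^{(I(\psi;U)+o(1))R}$ sequences such that, with probability tending to one, some sequence has joint type with $(\psi_i)$ within $o(1)$ of that law.

A *quantization* of $\psi$ is its conditional expectation $\tilde\psi$ given a finite partition of $\mathbb R^N$. We can make $\mathbb E\|\psi-\tilde\psi\|^2$ arbitrarily small.

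**Lemma B.3 (A list of subspaces is a code for the features).** *Fix $k$ and $\delta>0$. Take a deterministic list of at most $e^{(b+o(1))R}$ orthogonal projections of rank $k$. With probability tending to one, every $\Pi$ in the list satisfies $\Phi\Pi\Phi^\top\preceq\hat K+\delta I$ for some $\hat K\in\mathcal K(b)$.*

*Proof.* By the law of large numbers, replacing $\psi$ by a fine quantization changes $\Phi\Pi\Phi^\top$ arbitrarily little, uniformly in $\Pi$. A channel from $\tilde\psi$ to $U$ is also a channel from $\psi$, with the same mutual information and conditional mean. So we may assume that $\psi$ is finite-valued.

Write $\Pi=VV^\top$ with $V^\top V=I_k$. Let $v_i\in\mathbb R^k$ be $\sqrt R$ times the $i$-th row of $V$. Then
$$\tfrac1R\textstyle\sum_iv_iv_i^\top=I_k,\qquad\Phi V=\tfrac1R\sum_i\psi_iv_i^\top.$$

Partition the ball of radius $1/\eta$ in $\mathbb R^k$ into finitely many cells of diameter at most $\eta$, and let its complement be one more cell. Let $U_i$ be the cell containing $v_i$, and let $\bar v(U)$ be the average of the $v_i$ in cell $U$. Then
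$$\tfrac1R\textstyle\sum_i\bar v(U_i)\bar v(U_i)^\top\preceq I_k,\qquad\tfrac1R\sum_i\|v_i-\bar v(U_i)\|\le(1+2k)\eta.$$
The second bound uses $\|v_i\|\le\eta\|v_i\|^2$ on the outer cell.

Let $\tau$ be the joint type of $(\psi_i,U_i)$, and let $\hat K(\tau)$ be the second moment of $\mathbb E_\tau[\psi|U]$. Since $\psi$ is bounded,
$$\Phi V=\mathbb E_\tau\big[\mathbb E_\tau[\psi|U]\,\bar v(U)^\top\big]+O(\eta).$$
The Cauchy–Schwarz inequality now gives $\Phi\Pi\Phi^\top\preceq\hat K(\tau)+O(\eta)I$.

By (T1) and a union bound, $I(\tau)\le b+o_{\mathbb P}(1)$ uniformly over the list. The first marginal of $\tau$ converges to the law of $\psi$. Both $I(\tau)$ and $\hat K(\tau)$ are continuous on the compact simplex of joint laws. So the distance from $\hat K(\tau)$ to $\mathcal K(b)$ is $o_{\mathbb P}(1)$, uniformly over the list. Taking $\eta$ small finishes the proof. ∎

We also need an elementary bound. Let $s_1\le s_2\le\cdots$ be the eigenvalues of $S$ in increasing order. Since $s-1-\log s\ge(1-s)^2/2$ for $s\le1$,
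$$h(S)\le B\ \text{ and }\ k\ge2B/\epsilon^2\quad\Longrightarrow\quad s_{k+1}\ge1-\epsilon.\tag{8}$$

**Lower bound.** Put $B=\rho\operatorname{tr}K$, and note that $C_b(\rho)\le B$. By (3), it suffices to consider members with $h(S)\le B$.

Fix $\epsilon\in(0,1)$ and $k\ge2B/\epsilon^2$. For each such member, let $\Pi$ project onto the bottom $k$ eigenvectors of $S$. Minimize freely over the block of $S$ on the range of $\Pi$, and apply (8) to the other block. This gives
$$\rho\operatorname{tr}(\Phi S\Phi^\top)+h(S)\ge\log\det(I+\rho\Phi\Pi\Phi^\top)+(1-\epsilon)\rho\|\Phi(I-\Pi)\|_F^2.$$
Since $\|\Phi\|_F^2\to\operatorname{tr}K$, the right side is at least $\Gamma_\rho(\Phi\Pi\Phi^\top)-\epsilon B-o_{\mathbb P}(1)$.

On positive semidefinite matrices, the gradient of $\Gamma_\rho$ lies between $-\rho I$ and $0$. By Lemma B.3, with probability tending to one, all these members therefore satisfy $\Gamma_\rho(\Phi\Pi\Phi^\top)\ge C_b(\rho)-\rho N\delta$. Let $\epsilon,\delta\downarrow0$.

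**Attainment.** Fix $\rho$ and a nearly optimal $U$. Let $\tilde\psi$ be a fine quantization, so that $I(\tilde\psi;U)\le b$. Let $\hat K$ be the second moment of $\mathbb E[\tilde\psi|U]$. We can make $\Gamma_\rho(\hat K)$ arbitrarily close to $C_b(\rho)$.

Apply (T2) to $(\tilde\psi,U)$. For each listed sequence $(U_i)$, form the matrix $\hat\Phi$ with columns $R^{-1/2}\mathbb E[\tilde\psi|U=U_i]$. Include the covariance $S=(I+\rho\hat\Phi^\top\hat\Phi)^{-1}$ in the family.

Choose the matching sequence as a function of $(\tilde\psi_i)$. Given $(\tilde\psi_i)$, the residuals $\psi_i-\tilde\psi_i$ are independent and centered. It follows that $\hat\Phi\hat\Phi^\top$ and $\Phi\hat\Phi^\top$ both converge to $\hat K$ in probability.

Set $\Delta=\Phi-\hat\Phi$. Then $\|\Delta\|_F^2\to\operatorname{tr}(K-\hat K)$, and
$$\Delta S\hat\Phi^\top=\Delta\hat\Phi^\top(I+\rho\hat\Phi\hat\Phi^\top)^{-1}\to0.$$
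We also have $S\preceq I$ and $\rho\operatorname{tr}(\hat\Phi S\hat\Phi^\top)+h(S)=\log\det(I+\rho\hat\Phi\hat\Phi^\top)$. Hence $C(\rho)\le\Gamma_\rho(\hat K)+o_{\mathbb P}(1)$.

Finally, take the union of these families over a list of rational $\rho$ and accuracies that grows sufficiently slowly with $R$. The union still has rate $b$, and it attains $C_b$ at every rational $\rho$. Since $C$ is nondecreasing and $C_b$ is continuous, it attains $C_b$ at every $\rho$. ∎

### B.4 Proof of Thm. 7: The SNR Ceiling

Let $\hat\rho>0$ and a member with covariance $S$ be jointly optimal. Stationarity in $\rho$, with this member held fixed, gives
$$\hat\rho\operatorname{tr}(\Phi S\Phi^\top)=-N\hat\rho\,Q'(\hat\rho)/Q(\hat\rho)\le N.$$
Comparing with $\rho=0$ and $q=p$ gives
$$h(S)\le N\log\frac{Q(0)}{Q(\hat\rho)}\le N\log(1+\hat\rho\|\Phi\|_F^2).\tag{9}$$

Fix $k$ and apply Lemma B.3 to the bottom $k$ eigenvectors of every member. Uniformly over members,
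$$\operatorname{tr}(\Phi S\Phi^\top)\ge s_{k+1}\|\Phi(I-\Pi)\|_F^2\ge s_{k+1}(\mathcal D(b)-o_{\mathbb P}(1)).$$
So, uniformly in $y$,
$$\hat\rho\,s_{k+1}\le N/\mathcal D(b)+o_{\mathbb P}(1).\tag{10}$$

First take $k+1=2N$. Since $h(S)\ge2N(-1-\log s_{2N})$, (9) gives
$$s_{2N}\ge e^{-1}(1+\hat\rho\|\Phi\|_F^2)^{-1/2}.$$
With (10), this bounds $\hat\rho$ by a constant with probability tending to one. Then (9) bounds $h(S)$ by a constant $B$.

Now take $k\ge2B/\epsilon^2$. By (8) and (10), $(1-\epsilon)\hat\rho\le N/\mathcal D(b)+o_{\mathbb P}(1)$. Multiply by $\|\Phi\|_F^2/N$ and let $\epsilon\downarrow0$. ∎
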